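# The limits of replacing Gold-style learning by query learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

For indexable classes, Lange and Zilles characterised conservative inference, learning in the limit, and behaviourally correct learning in terms of one-shot query learning. We ask which Gold-style models have such an equivalent when arbitrary classes of r.e. languages and arbitrary types of queries are admitted. The teacher may be non-computable and may choose among several answers. We assume only that it answers disjointness queries for regular languages and that its queries can be applied to left quotients of the target.

The main result is a collapse theorem. If every class learnable with such a teacher is behaviourally correctly learnable from text, then every such class is already vacillatorily learnable. This holds even if the behaviourally correct learners make a bounded number of errors and succeed only with some fixed positive probability. If the target determines the answers, the collapse goes down to learning in the limit. Similar theorems hold for conservative inference and for learning with finitely many errors, and all bounds are attained by explicit teachers. In particular, no such teacher characterises behaviourally correct learning.

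*Key words:* Inductive inference, query learning, formal languages, recursion theory

## 1 Introduction

A learner in Gold's model [12] reads positive examples of a language and may revise its conjecture again and again. A learner in Angluin's model [2] questions a teacher and then commits itself to a single conjecture. It is natural to ask whether the right to ask questions can be traded exactly for the right to change one's mind.

Lange and Zilles [17] showed that this is possible for indexable classes of recursive languages. Disjointness queries about uniformly recursive, uniformly r.e., and uniformly $K$-r.e. families yield conservative inference, learning in the limit, and behaviourally correct learning, respectively. They also found a query model strictly between the last two. Jain, Lange, and Zilles [13] then studied the same queries for arbitrary classes of r.e. languages. There, many simulations survive in one direction, but the equalities in general do not.

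Such a failure might only mean that the queries were badly chosen. A teacher can answer any question about the target, however undecidable, so one might expect every Gold-style model to have some matching teacher. We show that this is false, and we determine how strong a teacher can be before Gold-style learners cease to keep up with it.

We consider all teachers $T$ with two closure properties, and call them *normal*. The teachers for superset or disjointness queries about r.e. or $K$-r.e. sets are normal. A teacher is *determinate* if each query has only one admissible answer. Our results are as follows.

| If all classes learnable with $T$ are learnable | then they are all learnable | Bound attained by |
|---|---|---|
| conservatively, and $T$ is determinate | by set-driven learners | recursive sample queries |
| behaviourally correctly, and $T$ is determinate | in the limit | r.e. sample queries |
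| behaviourally correctly | vacillatorily | r.e. sample queries and choice queries |
| behaviourally correctly with finitely many errors | in the limit with oracle $K$ | $K$-r.e. sample queries |

A sample query asks whether the target includes a member of a given family of finite sets. A choice query asks which of two grammars is correct. In the last three rows it suffices that the learners in the first column succeed with some fixed positive probability, so teams of learners are covered as well.

Thus, in simulating all learners of a normal determinate teacher, a Gold-style learner gains nothing from semantic convergence, bounded errors, teams, or coin tosses. The table also explains the three levels in [17]. On indexable classes, set-driven learning equals conservative inference [16], and learning in the limit with oracle $K$ equals behaviourally correct learning [17]. In both pairs only the first model has a determinate query equivalent in general.

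Our notion of a teacher follows the abstract protocols of Balcázar, Castro, and Guijarro [3], who used them to count queries. For function learning, particular logical query languages were compared with passive learners and teams in [10,11]. We know of no earlier comparison with Gold-style language learning that ranges over all query types.

Section 3 introduces the extremal teachers, and Section 4 proves the collapse theorem. Section 5 treats determinate teachers. Section 6 shows that for them the impossibility of characterising behaviourally correct learning and conservative inference persists without the assumption on quotients.

## 2 Preliminaries and basic results

### 2.1 Notations

For recursion theory we refer to Rogers [20]. Fix a finite alphabet $\Sigma\supseteq\{a,b\}$. A *language* is an r.e. subset of $\Sigma^*$, and a *class* is any set of languages. Let $(W_i)_{i\in\mathbb N}$ be a Gödel numbering of the languages, $W_{i,n}$ the part of $W_i$ enumerated in $n$ steps, and $\mathrm{ind}(L)$ the least index of $L$. The halting problem is $K$, and $K_n$ is its approximation after $n$ steps. We use a recursive pairing bijection with $\langle x,y\rangle\ge y$. The symbol $\subset$ denotes proper inclusion, and $w^{-1}L=\{v\mid wv\in L\}$.

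Several languages are combined into one by

$$[L_0,\dots,L_k]=\bigcup_{i\le k}a^{i+1}bL_i .$$

The $i$-th *component* of a language $L$ is $(a^{i+1}b)^{-1}L$.

Let $z(j,x)=b^{j+1}a^{x+1}$, and call $x$ the *height* of this word. Put

$$Z_j=\{z(j,x)\mid x\in\mathbb N\},\qquad Z=\bigcup_j Z_j,\qquad Z_{d,m}=\{z(j,x)\mid j\ge d,\ x\ge m\}.$$

*Column $j$* of $L$ is $L\cap Z_j$. It *names* $e$ if it is finite and non-empty and its highest word has height $\langle e,y\rangle$ for some $y$.

### 2.2 Gold-style language learning

A *text* for $L$ is an infinite sequence $t$ of words and pause symbols in which exactly the words of $L$ occur. Its initial segment of length $n$ is $t_n$. For finite sequences, $\sigma\sqsubseteq\tau$ means that $\tau$ extends $\sigma$, and $\mathit{content}(\sigma)$ is the set of words in $\sigma$.

An *inductive inference machine* (IIM) is a total recursive function $M$ from finite sequences to indices. A class $\mathcal C$ belongs to one of the following types if some IIM meets the stated condition on every text for every $L\in\mathcal C$.

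- $\mathit{LimTxt}$ (learning in the limit [12]): the hypotheses converge to an index of $L$.
- $\mathit{FexTxt}$ (vacillatory learning [7,18]): only finitely many different hypotheses occur, and from some point on all are indices of $L$.
- $\mathit{Bc}^c\mathit{Txt}$, for $c\in\mathbb N\cup\{*\}$ (behaviourally correct learning [8,18]): from some point on, every hypothesis is *acceptable*. This means that its language differs from $L$ in at most $c$ words, or in finitely many if $c=*$. We write $\mathit{BcTxt}$ for $c=0$.

The type $\mathit{LimTxt}[K]$ allows $K$-recursive IIMs. The type $\mathit{SdTxt}$ restricts $\mathit{LimTxt}$ to *set-driven* IIMs, whose output depends only on the content of the input. The type $\mathit{ConsvTxt}$ restricts it to *conservative* IIMs [1], which on texts for the class abandon a hypothesis only if it misses a word already seen. A conservative learner never conjectures a proper superset of its target. It is known that

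$$\mathit{SdTxt}\subseteq \mathit{ConsvTxt}\subseteq \mathit{LimTxt}\subset \mathit{FexTxt}\subset \mathit{BcTxt};$$

see [15] for the first inclusion and [7,18] for the proper ones.

Moreover, $\mathit{LimTxt}[K]\subseteq \mathit{Bc}^*\mathit{Txt}$, by the idea behind Harrington's theorem in [9]. On input $\tau$, enumerate for every $s$ the set $W_{e,s}$, where $e$ is the output, if any, of the given IIM on $\tau$ after $s$ steps with oracle $K_s$. The result is a finite variant of the language that the IIM really conjectures.

A *probabilistic* IIM (cf. Pitt [19]) also receives one fair coin toss with each item of the text. Its hypothesis $M(\tau)$ is thus a recursive function of $\tau$ and $|\tau|$ coins. Let $\mathcal C\in \mathit{PrBc}^c\mathit{Txt}$ if there are such an IIM and a number $p>0$ for which, on every text for every $L\in\mathcal C$, the condition for $\mathit{Bc}^c\mathit{Txt}$ is met with probability at least $p$. Put

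$$\mathit{PrBcTxt}=\bigcup_{c\in\mathbb N}\mathit{PrBc}^c\mathit{Txt}.$$

This includes learning by finite teams, since a team member can be picked at random.

We use two basic facts.

**(F1)** If a function $M$ converges on every text for $L$, then it has a *stabilizing sequence* for $L$ (Blum and Blum [5]). This is a $\sigma$ with content in $L$ such that $M(\tau)=M(\sigma)$ for all $\tau\sqsupseteq\sigma$ with content in $L$.

**(F2)** If, for infinitely many $n$, the hypothesis $M(t_n)$ is acceptable with probability less than $\varepsilon$, then $M$ succeeds on $t$ with probability at most $\varepsilon$. This is Fatou's lemma.

### 2.3 Language learning via arbitrary queries

**Definition 1** *A teacher $T$ assigns to every query $q\in\mathbb N$ and every language $L$ a non-empty set $T(q,L)\subseteq\mathbb N$ of admissible answers. It is determinate if all these sets are singletons. In that case $T(q,L)$ also denotes the answer itself.*

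No effectiveness is required of $T$. A *$T$-procedure* is an algorithm that may ask queries. A *run for $L$* is a computation in which all answers are admissible for $L$. The procedure *yields* an element of a set $X$ on $L$ if every run for $L$ halts with an output in $X$.

We write $\mathcal C\in Q(T)$ if some $T$-procedure yields an index of $L$ on every $L\in\mathcal C$. We write $S\le T$ if some $T$-procedure, given $q$, yields an element of $S(q,L)$ on every language $L$. Clearly, $S\le T$ implies $Q(S)\subseteq Q(T)$.

Let $\mathit{Reg}$ be the teacher that tells, given a regular expression for $V$, whether $V\cap L=\emptyset$. Let $T^{/}$ be the teacher whose admissible answers to the query $(q,w)$ are the elements of $T(q,w^{-1}L)$.

**Definition 2** *A teacher $T$ is normal if $\mathit{Reg}\le T$ and $T^{/}\le T$.*

The second condition says that whatever can be asked about the target can also be asked about the words following a given prefix. Disjointness and superset queries for r.e. or $K$-r.e. sets, with or without counterexamples, give normal teachers. Indeed, $w^{-1}L\cap V=\emptyset$ iff $L\cap wV=\emptyset$, and $w^{-1}L\subseteq V$ iff $L\subseteq wV\cup(\Sigma^*\setminus w\Sigma^*)$.

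With $\mathit{Reg}$ one can decide membership in $L$. For regular $V$, one can find the words of $L\cap V$ one by one, each time asking first whether any are left. Hence one can decide whether $L\cap V$ has more than $k$ words. There is also a procedure that halts iff $L\cap V$ is finite, and then lists this set.

## 3 Characterisations of Gold-style language learning

Let $R$ be a family of finite sets of words, given by canonical indices. A language *avoids* $R$ if it includes no member of $R$. A *sample query* asks whether the target avoids $R$.

The teachers $S_{\mathrm{re}}$ and $S_K$ answer sample queries for all r.e. and all $K$-r.e. families, respectively, given by Gödel numbers. For a uniformly recursive sequence $\mathcal H$ of families, $S_{\mathcal H}$ answers sample queries for the members of $\mathcal H$.

The teacher $S_{\mathrm{ch}}$ answers the queries of $S_{\mathrm{re}}$ and also *choice queries* $(w,i,j)$. The answer to a choice query is $i$ or $j$. It must be an index of $w^{-1}L$ if one of the two is.

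A disjointness query is a sample query for a family of singletons. Furthermore, $w^{-1}L$ avoids $R$ iff $L$ avoids $\{wD\mid D\in R\}$. So $S_{\mathrm{re}}$, $S_K$, and $S_{\mathrm{ch}}$ are normal, and every $\mathcal H$ can be enlarged to make $S_{\mathcal H}$ normal.

The methods of this section are standard. The first lemma adapts the search for locking sequences in [17]. For analogues on number sequences, see [6].

**Lemma 3** *Let a set $X(L)\subseteq\mathbb N$ be given for each $L\in\mathcal C$. The following are equivalent.*

1. *Some IIM converges to an element of $X(L)$ on every text for every $L\in\mathcal C$.*
2. *Some $S_{\mathrm{re}}$-procedure yields an element of $X(L)$ on every $L\in\mathcal C$.*

*The same holds for $K$-recursive IIMs and $S_K$.*

*Proof.* Given an IIM $M$, search for a $\sigma$ with content in $L$ such that $L$ avoids

$$\{\mathit{content}(\tau)\mid \tau\sqsupseteq\sigma,\ M(\tau)\ne M(\sigma)\}.$$

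This family is r.e., or $K$-r.e., uniformly in $\sigma$. The search ends by (F1). Output $M(\sigma)$, which is the limit of $M$ on some text for $L$. If computing $M(\sigma)$ requires the oracle, decide $x\in K$ by a query for the family that is $\{\emptyset\}$ if $x\in K$ and empty otherwise.

Conversely, on input $t_n$ simulate the procedure for $n$ steps. Answer that $R$ is avoided unless a subset of $\mathit{content}(t_n)$ is enumerated into $R$ within $n$ steps. Output the result, or $0$ if there is none. The true run contains finitely many queries, so for large $n$ it is reproduced exactly. □

Call a class *bounded* (*$K$-bounded*) if it satisfies the conditions of Lemma 3 (their $K$-versions) with $X(L)=\{s\mid s\ge \mathrm{ind}(L)\}$. That a bound on an index suffices for vacillatory learning is due to Jain and Sharma [14].

**Theorem 4**

1. *$\mathit{SdTxt}=\bigcup_{\mathcal H}Q(S_{\mathcal H})$, where $\mathcal H$ ranges over the uniformly recursive sequences.*
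2. *$\mathit{LimTxt}=Q(S_{\mathrm{re}})$.*
3. *$\mathit{FexTxt}=Q(S_{\mathrm{ch}})$, and these are exactly the bounded classes.*
4. *$\mathit{LimTxt}[K]=Q(S_K)$, and these are exactly the $K$-bounded classes.*

*Proof. ad (1).* Let $M$ be set-driven. Let $\mathcal H$ consist of the families $\{\{w\}\}$ and $R_D=\{D'\supseteq D\mid M(D')\neq M(D)\}$. Search for a finite $D\subseteq L$ such that $L$ avoids $R_D$, and output $M(D)$. Such a $D$ exists by (F1), and $M(D)$ is the limit of $M$ on every text for $L$.

Conversely, let an $S_{\mathcal H}$-learner be given. On content $D$, run it for $|D|$ steps with the answers that are correct for $D$. These are computable. Output its result if it halts, and a canonical grammar for $D$ otherwise. For a finite target $L$, either output is correct once $D=L$. For an infinite target, the true run is eventually reproduced.

*ad (2).* This is a case of Lemma 3.

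*ad (3).* A class in $\mathit{FexTxt}$ is bounded, since one can output the largest hypothesis so far. A bounded class is in $Q(S_{\mathrm{ch}})$: compute a bound $s$ and hold a knock-out tournament among $0,\dots,s$ by choice queries with empty $w$.

Now let an $S_{\mathrm{ch}}$-learner be given, and let $t$ be a text for a language $L$ that it learns. Let $\ell_w(i,n)$ be the largest $y\le n$ such that $W_{i,n}$ and $w^{-1}\mathit{content}(t_n)$ agree on the first $y$ words of $\Sigma^*$. This tends to infinity if $W_i=w^{-1}L$, and is bounded otherwise.

Simulate the learner as in Lemma 3, and answer $(w,i,j)$ by an index with maximal $\ell_w(\cdot,n)$. Each fixed query is answered admissibly for all large $n$. The tree of runs for $L$ is finitely branching and has no infinite path, so it is finite. Hence, for large $n$, the simulation completes one of finitely many runs for $L$. This is vacillatory learning.

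*ad (4).* The equality is a case of Lemma 3, and classes in $\mathit{LimTxt}[K]$ are clearly $K$-bounded. Conversely, the oracle allows us to compute the above length of agreement, for empty $w$, with $W_i$ in place of $W_{i,n}$. Among the indices up to the current bound, output the least one with maximal agreement. All indices of $L$ tie, so the output converges to $\mathrm{ind}(L)$. □

## 4 The collapse theorem

We now show that no normal teacher improves on $S_{\mathrm{ch}}$ or $S_K$ while remaining within the corresponding behaviourally correct type.

**Theorem 5** *Let $T$ be a normal teacher.*

1. *$Q(T)\subseteq \mathit{PrBcTxt}$ iff $Q(T)\subseteq \mathit{FexTxt}$.*
2. *$Q(T)\subseteq \mathit{PrBc}^*\mathit{Txt}$ iff $Q(T)\subseteq \mathit{LimTxt}[K]$.*

The proof turns any class $\mathcal C$ into a class $\mathcal C^\sharp$ that is no harder for query learners but much harder for Gold-style learners. Each language in $\mathcal C^\sharp$ carries its own index in one of its columns. Locating that column requires a bound on the indices of finitely many languages from $\mathcal C$. Self-description in one of several columns is familiar from Smith's team hierarchy [21].

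Fix $\mathcal C$, and let $\mathcal C^+$ consist of $\mathcal C$ and all finite languages. A *bundle* is a language $P=[L_0,\dots,L_k]$ with all $L_i\in\mathcal C^+$. Its components beyond $k$ are empty. Let $g(P)$ be the maximum of $\mathrm{ind}(L)$ over the components $L$ of $P$ that lie in $\mathcal C$, or $0$ if there are none.

**Definition 6** *$\mathcal C^\sharp$ consists of the languages $L$ for which $P=L\setminus Z$ is a bundle and, for some $j$,*

1. *each of the columns $0,\dots,j$ of $L$ has at most $g(P)$ words,*
2. *column $j+1$ of $L$ is infinite, and*
3. *column $j$ of $L$ names an index of $L$.*

**Lemma 7** *If $T$ is normal and $\mathcal C\in Q(T)$, then $\mathcal C^\sharp\in Q(T)$.*

*Proof.* Run a learner for $\mathcal C$ in parallel with the procedure that identifies finite languages, and take the first output. The resulting procedure $\Psi$ halts in every run for a language in $\mathcal C^+$. On $\mathcal C$ it yields correct indices.

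Given $L\in\mathcal C^\sharp$, proceed as follows.

- Find $k$ with $L\cap a^{k+1}\Sigma^*=\emptyset$. All components from $k$ on are empty.
- Using $T^/\le T$, run $\Psi$ on the components $0,\dots,k$. Let $s$ be the largest output. Then $s\ge g(L\setminus Z)$.
- Find the first column of $L$ with more than $s$ words. This is column $j+1$ of Definition 6.
- List column $j$ and output the number that it names. □

**Lemma 8** *If $\mathcal C^\sharp\in \mathit{PrBcTxt}$, then $\mathcal C$ is bounded. If $\mathcal C^\sharp\in \mathit{PrBc}^*\mathit{Txt}$, then $\mathcal C$ is $K$-bounded.*

*Proof.* Let $M$ witness $\mathcal C^\sharp\in \mathit{PrBc}^c\mathit{Txt}$ with success probability $p$, where $c\in\mathbb N\cup\{*\}$. Fix a rational $\varepsilon$ with $0<\varepsilon<p$. For $d\in\mathbb N$ put

$$u_d(\tau)=\begin{cases}\Pr\big[\,W_{M(\tau)}\text{ has at most }c\text{ words in }Z\setminus \mathit{content}(\tau)\,\big], & \text{if } c\in\mathbb N,\\[3pt] \Pr\big[\,W_{M(\tau)}\cap Z_j\text{ is infinite for all }j\ge d\,\big], & \text{if } c=*.\end{cases}$$

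In the first case $u_d$ does not depend on $d$. The relation $u_d(\tau)<d\varepsilon$ says that sufficiently many of the $2^{|\tau|}$ coin sequences violate the condition in brackets. So this relation is r.e. if $c\in\mathbb N$, and $K$-r.e. if $c=*$.

Call $(\sigma,m)$ a *$d$-trap* for a bundle $P$ if $\mathit{content}(\sigma)\subseteq P\cup Z$ and

$$u_d(\tau)\ge d\varepsilon\quad\text{for all }\tau\sqsupseteq\sigma\text{ with }\mathit{content}(\tau)\subseteq P\cup \mathit{content}(\sigma)\cup Z_{d,m}.$$

Every bundle has a $0$-trap, and no bundle has a $d$-trap with $d>1/\varepsilon$. We verify three statements.

- (A) If $(\sigma,m)$ is a $d$-trap for $P$ and $|\sigma|<g(P)$, then $P$ has a $(d+1)$-trap.
- (B) There are a finite list $X$ of languages in $\mathcal C^+$ and a number $d$ with the following property. For each $L\in\mathcal C$, some bundle whose components begin with $X,L$ has a $d$-trap, and no such bundle has a $(d+1)$-trap.
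- (C) Sample queries yield a bound on $\mathrm{ind}(L)$ for every $L\in\mathcal C$.

*ad (A).* Increasing $m$ preserves the trap, so assume that $m$ exceeds the height of every word of $Z$ in $\sigma$. Let $\sigma_e$ be $\sigma$ followed by $z(d,\langle e,m\rangle)$. Consider any language $L$ with

$$P\cup \mathit{content}(\sigma_e)\ \subseteq\ L\ \subseteq\ P\cup \mathit{content}(\sigma_e)\cup Z_{d+1,m}.\tag{1}$$

Each of its columns $0,\dots,d$ has at most $|\sigma|+1\le g(P)$ words, and column $d$ names $e$. Hence $L\in\mathcal C^\sharp$ whenever $W_e=L$ and column $d+1$ is infinite. Moreover, since $(\sigma,m)$ is a $d$-trap,

$$u_d(\tau)\ge d\varepsilon\quad\text{for all }\tau\sqsupseteq\sigma_e\text{ with content in }L.\tag{2}$$

Suppose that $P$ has no $(d+1)$-trap. We find such an $L\in\mathcal C^\sharp$ on which $M$ fails.

*Case $c\in\mathbb N$.* Given $e$, let $\tau_0=\sigma_e$ and $m_0=m$. Stage $s$ reads as follows.

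- Let $\rho_s$ be $\tau_s$ followed by $z(d+1,m_s)$ and by the words of $P$ enumerated within $s$ steps.
- Search for $\tau_{s+1}\sqsupseteq\rho_s$ with content in $P\cup \mathit{content}(\rho_s)\cup Z_{d+1,m_s}$ and with $u_{d+1}(\tau_{s+1})<(d+1)\varepsilon$. The search is effective, and it succeeds because $(\rho_s,m_s)$ is not a $(d+1)$-trap.
- The search exhibits a set $G_s$ of coin sequences of probability greater than $1-(d+1)\varepsilon$. For each of them it exhibits $c+1$ *witnesses*, that is, words of $Z\setminus \mathit{content}(\tau_{s+1})$ in the conjectured language. Choose $m_{s+1}>m_s$ above the heights of all these witnesses.

The sequences $\tau_s$ converge to a text for a language $L_e$, which is r.e. uniformly in $e$. It satisfies (1), and its column $d+1$ is infinite. By the recursion theorem, fix $e$ with $W_e=L_e$. Then $L_e\in\mathcal C^\sharp$.

Every word of $Z$ that is new after stage $s$ has height at least $m_{s+1}$. So no witness belongs to $L_e$, and $M(\tau_{s+1})$ is unacceptable on $G_s$. The hypotheses counted by $u_d(\tau_{s+1})$ are unacceptable too, because they contain only finitely many words of $Z$. These two events are disjoint. By (2), their total probability exceeds

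$$1-(d+1)\varepsilon+d\varepsilon=1-\varepsilon .$$

This holds for every $s$. By (F2), $M$ succeeds with probability at most $\varepsilon<p$, a contradiction.

*Case $c=*$.* By the recursion theorem, fix $e$ such that

$$L=W_e=P\cup \mathit{content}(\sigma_e)\cup Z_{d+1,m}.$$

Then $L\in\mathcal C^\sharp$. Let $\rho\sqsupseteq\sigma_e$ have content in $L$. Since $(\rho,m)$ is not a $(d+1)$-trap, some $\tau\sqsupseteq\rho$ with content in $L$ satisfies $u_{d+1}(\tau)<(d+1)\varepsilon$. By (2), $u_{d+1}(\tau)-u_d(\tau)<\varepsilon$.

This difference is the probability that column $d$ of $W_{M(\tau)}$ is finite while all later columns are infinite. Every finite variant of $L$ has this form. So $M(\tau)$ is acceptable with probability less than $\varepsilon$. Alternating such extensions with an enumeration of $L$ gives a text for $L$ to which (F2) applies, again a contradiction. This proves (A).

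*ad (B).* We fix an extremal list, much as in the proof of the nonspeedup theorem [4]. For a finite list $X$ of languages in $\mathcal C^+$, let $\Delta(X)$ be the greatest $d$ such that some bundle beginning with $X$ has a $d$-trap. Choose $X$ with $d=\Delta(X)$ minimal. For $L\in\mathcal C$ we have $\Delta(X,L)\le\Delta(X)$ by definition, and hence $\Delta(X,L)=d$. This proves (B).

*ad (C).* Let $X=(L_0,\dots,L_{k-1})$ and $d$ be as in (B). The procedure uses $d$ and indices for the $L_i$ as constants. Let $L\in\mathcal C$ be the target.

Call $\sigma$ *suitable* if each word of $\mathit{content}(\sigma)\setminus Z$ lies in $[X,L]$ or has the form $a^{i+1}bw$ with $i>k$. The suitable sequences can be enumerated with membership queries. For suitable $\sigma$, put

$$P_\sigma=[X,L]\cup(\mathit{content}(\sigma)\setminus Z).$$

This is a bundle beginning with $X,L$, since its further components are finite. The pair $(\sigma,m)$ is a $d$-trap for $P_\sigma$ iff $L$ avoids

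$$\big\{D\text{ finite}\ \big|\ \exists\,\tau\sqsupseteq\sigma:\ u_d(\tau)<d\varepsilon\ \text{ and }\ \mathit{content}(\tau)\subseteq[X,D]\cup \mathit{content}(\sigma)\cup Z_{d,m}\big\}.$$

This family is r.e. if $c\in\mathbb N$ and $K$-r.e. if $c=*$, uniformly in $\sigma$ and $m$. So one sample query tests the pair. The procedure searches for a suitable $\sigma$ and an $m$ that pass the test, and outputs $|\sigma|$.

The search ends. By (B), some bundle $P$ beginning with $X,L$ has a $d$-trap $(\sigma,m)$. Then $\sigma$ is suitable and $P_\sigma\subseteq P$, so $(\sigma,m)$ is also a $d$-trap for $P_\sigma$.

The output is a bound. By (B), $P_\sigma$ has no $(d+1)$-trap, so (A) gives $|\sigma|\ge g(P_\sigma)\ge \mathrm{ind}(L)$. □

*Proof of Theorem 5.* The implications from right to left follow from Section 2.2. For the others, let $\mathcal C\in Q(T)$. By Lemma 7, $\mathcal C^\sharp\in Q(T)$. By the assumption and Lemma 8, $\mathcal C$ is bounded in case (1) and $K$-bounded in case (2). Now apply Theorem 4. □

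## 5 Determinate teachers

For determinate teachers more is true. The queries themselves can be reduced to sample queries, uniformly for all targets.

**Theorem 9** *Let $T$ be normal and determinate.*

1. *$Q(T)\subseteq \mathit{ConsvTxt}$ iff $Q(T)\subseteq \mathit{SdTxt}$ iff $T\le S_{\mathcal H}$ for some uniformly recursive $\mathcal H$.*
2. *$Q(T)\subseteq \mathit{PrBcTxt}$ iff $Q(T)\subseteq \mathit{LimTxt}$ iff $T\le S_{\mathrm{re}}$.*
3. *$Q(T)\subseteq \mathit{PrBc}^*\mathit{Txt}$ iff $Q(T)\subseteq \mathit{LimTxt}[K]$ iff $T\le S_K$.*

*Proof.* By Theorem 4 and Section 2.2, it suffices to derive the last condition in each line from the first.

*ad (2) and (3).* Let $\mathcal C_T$ consist of all languages $L'$ such that, for some $L$ and $q$, we have $L'\setminus Z=[L,\{a^q\}]$ and column $T(q,L)$ of $L'$ names an index of $L'$. A query learner can find $q$, obtain $T(q,L)$, and list that column. So $\mathcal C_T\in Q(T)$.

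By Theorems 5 and 4, some IIM $M$ converges to a bound on $\mathrm{ind}(L')$ on every text for every $L'\in\mathcal C_T$. It is recursive in case (2) and $K$-recursive in case (3).

Fix $q$ and $L$, and put $P=[L,\{a^q\}]$ and $j^*=T(q,L)$. Say that $\sigma$ *certifies* $j$ if $\mathit{content}(\sigma)\subseteq P\cup Z$ and

$$M(\tau)=M(\sigma)\quad\text{for all }\tau\sqsupseteq\sigma\text{ with content in }P\cup \mathit{content}(\sigma)\cup(Z\setminus Z_j).$$

First, $j^*$ is certified. The recursion theorem gives $e$ with

$$W_e=P\cup(Z\setminus Z_{j^*})\cup\{z(j^*,\langle e,0\rangle)\}.$$

This language is in $\mathcal C_T$, and any stabilizing sequence of $M$ for it certifies $j^*$.

Second, no $j\ne j^*$ is certified. Suppose that $\sigma$ certifies $j$. For each $y$ above all heights in $\sigma$, there is an $e$ with

$$W_e=P\cup \mathit{content}(\sigma)\cup\{z(j^*,\langle e,y\rangle)\}.$$

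These are infinitely many different languages in $\mathcal C_T$. Each has a text on which $M$ converges to $M(\sigma)$. But only finitely many languages have an index up to $M(\sigma)$.

The sequences with content in $P\cup Z$ can be enumerated by membership queries. As in step (C) above, one sample query about $L$ decides whether such a sequence certifies $j$. A search for a certified number therefore yields $T(q,L)$.

*ad (1).* By (2), $T\le S_{\mathrm{re}}$. Consider the run of this reduction on $q$ and $L$. For each queried family that $L$ does not avoid, pick a member included in $L$. Let $D_0$ be the union of these members. Every set between $D_0$ and $L$ produces the same run, so

$$T(q,D)=T(q,L)\quad\text{for all finite }D\text{ with }D_0\subseteq D\subseteq L.\tag{3}$$

Next we show that $T(q,D)$ is computable for finite $D$. Define a class as follows. For each $P=[D,\{a^q\},\{a^j\}]$ with $D$ finite, include $P\cup Z_0$ if $T(q,D)=j$. Otherwise include $P\cup F$ for all finite $F\subseteq Z_0$.

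This class is in $Q(T)$, so it has a conservative learner $M$. Then $T(q,D)=j$ iff there is a $\tau$ with

$$P\subseteq \mathit{content}(\tau)\subseteq P\cup Z_0\quad\text{and}\quad \mathit{content}(\tau)\subset W_{M(\tau)}.$$

Indeed, if $T(q,D)=j$, then $M$ learns the infinite language $P\cup Z_0$. Otherwise every such content is itself a target, and $M$ cannot conjecture a proper superset of it. The displayed condition is r.e., so $T(q,D)$ is computable.

Let $\mathcal H$ consist of the families $\{\{w\}\}$ and $R_{q,D}=\{D'\supseteq D\mid T(q,D')\ne T(q,D)\}$. Search for a finite $D\subseteq L$ such that $L$ avoids $R_{q,D}$. By (3), $D_0$ qualifies. Any $D$ that qualifies satisfies $T(q,D)=T(q,D\cup D_0)=T(q,L)$. Hence $T\le S_{\mathcal H}$. □

In [17] the family of queries may be chosen to suit the class. Accordingly, call a union of collections $Q(T)$ over any set of normal teachers a *query type*. Call it *determinate* if these teachers are. Applying Theorems 5 and 9 to each teacher gives the following gaps.

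**Corollary 10**

1. *No query type $I$ satisfies $\mathit{FexTxt}\subset I\subseteq \mathit{PrBcTxt}$ or $\mathit{LimTxt}[K]\subset I\subseteq \mathit{PrBc}^*\mathit{Txt}$. In particular, $\mathit{Bc}^c\mathit{Txt}$ is not a query type for any $c\in\mathbb N$.*
2. *No determinate query type $I$ satisfies $\mathit{LimTxt}\subset I\subseteq \mathit{PrBcTxt}$ or $\mathit{SdTxt}\subset I\subseteq \mathit{ConsvTxt}$. In particular, $\mathit{FexTxt}$ is a query type but not a determinate one.*

For example, restricted superset queries for r.e. languages suffice for an indexable class outside $\mathit{LimTxt}$ [17, Theorem 7]. By Theorem 9 they also suffice for a class outside $\mathit{PrBcTxt}$. So the position of this model between $\mathit{LimTxt}$ and $\mathit{BcTxt}$ depends on the restriction to indexable classes. No normal determinate teacher occupies that position in general.

## 6 Teachers without quotients

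One might hope to match $\mathit{BcTxt}$ or $\mathit{ConsvTxt}$ with a specially designed teacher whose queries apply only to the target as a whole. For determinate teachers this fails too.

**Theorem 11** *There are classes $\mathcal A_{\mathrm{bc}}\in \mathit{BcTxt}$ and $\mathcal A_{\mathrm{cv}}\in \mathit{ConsvTxt}$ such that the following hold for every determinate teacher $T$ with $\mathit{Reg}\le T$.*

1. *If $\mathcal A_{\mathrm{bc}}\in Q(T)$, then $Q(T)\not\subseteq \mathit{BcTxt}$.*
2. *If $\mathcal A_{\mathrm{cv}}\in Q(T)$, then $Q(T)\not\subseteq \mathit{ConsvTxt}$.*

*Proof. ad (1).* The argument refines the non-union technique of [5]. Let $\mathcal A_{\mathrm{bc}}$ consist of all $L$ such that, for some $e$, column $0$ of $L$ is $\{z(0,e)\}$ and $L$ is the union of $W_e$ and a finite set. Conjecturing $W_e$ together with the data seen shows that $\mathcal A_{\mathrm{bc}}\in \mathit{BcTxt}$.

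Let $\mathcal B$ consist of all $D\cup Z_n$ with $n\ge3$ and $D$ a finite subset of $Z_0\cup\dots\cup Z_{n-1}$. Then $\mathcal B\in Q(\mathit{Reg})$: find the last non-empty column and list the rest.

Let $\Phi$ learn $\mathcal A_{\mathrm{bc}}$ with $T$. We may assume that its output never exceeds its running time. Then $\Phi$ halts within $k$ steps on at most $k+1$ members of $\mathcal A_{\mathrm{bc}}$.

Put $\beta(L)=1$ if $\Phi$ halts on $L$ within $k$ steps for some $k\le|L\cap Z_1|$, and $\beta(L)=0$ otherwise. Trying $k=0,1,\dots$ computes $\beta(L)$ whenever $\Phi$ halts or column $1$ is finite. So $Q(T)$ contains both classes

$$\mathcal C_j=\{L\in\mathcal A_{\mathrm{bc}}\mid\beta(L)=j\}\cup\{L\in\mathcal B\mid\beta(L)\neq j\},\qquad j\in\{0,1\}.$$

Suppose that $M_j$ learns $\mathcal C_j$ behaviourally correctly. Then every member of $\mathcal B$ is learned by $M_0$ or $M_1$.

Given $e$, we enumerate a set $D$ and extend a sequence $\rho$. Initially $D=\{z(0,e)\}$ and $\rho$ is empty. During phase $k=0,1,\dots$, column $1$ of $D$ has exactly $k$ words. The phase picks $k+2$ unused words $v\in Z_2$, gives each an empty sequence $\sigma_v$, and visits them cyclically. A visit to $v$ reads as follows.

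- Pick $n\ge3$ larger than in all earlier visits, and let $L'=D\cup\{v\}\cup Z_n\in\mathcal B$.
- Search for a sequence $\eta$ with $D\cup\{v\}\subseteq \mathit{content}(\eta)\subseteq L'$ and a word $w\in Z_n\setminus \mathit{content}(\eta)$ that lies in $W_{M_0(\sigma_v\eta)}$ or in $W_{M_1(\rho\eta)}$. The search succeeds, since $\sigma_v$ and $\rho$ have content in $D\cup\{v\}$ and one of the machines learns $L'$.
- Add $\mathit{content}(\eta)\cap Z_n$ to $D$.
- If $w$ was found for $M_0$, append $\eta$ to $\sigma_v$ and go to the next visit. Otherwise append $\eta$ to $\rho$, add $v$ and $z(1,k)$ to $D$, and begin phase $k+1$.

No word $w$ found in this way ever enters $D$. By the recursion theorem, fix $e$ such that $W_e$ is the set enumerated.

If there are infinitely many phases, then column $1$ of $W_e$ is infinite. So $\beta(W_e)=1$ and $W_e\in\mathcal C_1$. But $\rho$ grows to a text for $W_e$ on which $M_1$ errs infinitely often.

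Otherwise, let $k$ be the last phase. Its $k+2$ languages $W_e\cup\{v\}$ are distinct members of $\mathcal A_{\mathrm{bc}}$. One of them has $\beta=0$ and so lies in $\mathcal C_0$. But its sequence $\sigma_v$ grows to a text for it on which $M_0$ errs infinitely often. Both cases are contradictory.

*ad (2).* Let $U,V$ be disjoint, recursively inseparable r.e. sets, and let $Y=Z_0\cup\{z(1,x)\mid x\in V\}$. Let $\mathcal A_{\mathrm{cv}}$ consist of $Y$ and all finite languages containing some $z(1,x)$ with $x\in U$. A conservative learner conjectures $Y$ until it recognises such a word in the data. From then on it conjectures the data.

Suppose that $\mathcal A_{\mathrm{cv}}\in Q(T)\subseteq \mathit{ConsvTxt}$. Consider the finitely many queries that a learner for $\mathcal A_{\mathrm{cv}}$ asks on $Y$. Put $\pi(L)=1$ if they receive the same answers for $L$ as for $Y$, and $\pi(L)=0$ otherwise. A $T$-procedure computes $\pi$ on all languages, and $\pi$ is $0$ on the finite members of $\mathcal A_{\mathrm{cv}}$.

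The class consisting of $Y$ and all finite $D$ with $\pi(D)=0$ is in $Q(T)$, and hence in $\mathit{LimTxt}$. Let $D_0$ be the content of a stabilizing sequence of its learner for $Y$. Then $\pi(D)=1$ for all finite $D$ with $D_0\subseteq D\subseteq Y$.

Put $L_x=D_0\cup\{z(1,x)\}\cup Z_0$. For $j\in\{0,1\}$, the class

$$\{L_x\mid\pi(L_x)=j\}\cup\{D\text{ finite}\mid\pi(D)\neq j\}$$

is in $Q(T)$, so it has a conservative learner $M_j$. Given $x$, search for $j$ and $\tau$ with

$$D_0\cup\{z(1,x)\}\subseteq \mathit{content}(\tau)\subseteq L_x\quad\text{and}\quad \mathit{content}(\tau)\subset W_{M_j(\tau)}.$$

The search ends, because $M_{\pi(L_x)}$ learns $L_x$. For the pair found, conservativeness forces $\pi(\mathit{content}(\tau))=j$. Hence $j=1$ if $x\in V$, and $j=0$ if $x\in U$. This separates $U$ and $V$ recursively, a contradiction. □

This proof also works if the query learners use any other hypothesis space in which indices for regular languages can be computed.

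The collapse theorems, in contrast, do need the assumption on quotients.

**Theorem 12** *There is a determinate teacher $T$ with $\mathit{Reg}\le T$ such that $Q(T)\subseteq \mathit{BcTxt}$ and $Q(T)\not\subseteq \mathit{FexTxt}$.*

*Proof.* Let $Y=\{a^x\mid x\in K\}$. Let $\mathcal X$ consist of all finite $D\subseteq\{a\}^*$ such that $D\not\subseteq Y$ but every $a^x\in D$ with $x<|D|$ lies in $Y$. Let $T$ answer the queries of $\mathit{Reg}$ and one more, namely whether the target is in $\mathcal X$.

Clearly $\{Y\}\cup\mathcal X\in Q(T)$. Suppose that an IIM $M$ witnesses that this class is bounded, and let $\sigma$ be a stabilizing sequence for $Y$. Consider the r.e. set of all $x$ for which $M$ changes its output on some extension of $\sigma$ with content in $D_x=\mathit{content}(\sigma)\cup\{a^x\}$. It is disjoint from $K$. It contains almost all $x\notin K$, since for almost all of them $D_x\in\mathcal X$ and $\mathrm{ind}(D_x)>M(\sigma)$. So $K$ would be recursive. Hence $Q(T)\not\subseteq \mathit{FexTxt}$.

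Now let $\mathcal C\in Q(T)$. Then $\mathcal C\setminus\mathcal X\in Q(\mathit{Reg})\subseteq \mathit{LimTxt}$, say via $M$. On input $\tau$ with content $D$, output a grammar that enumerates $D$. Let it also enumerate $W_{M(\tau)}$ as soon as it verifies one of these r.e. conditions:

- $D\subseteq Y$;
- $D\not\subseteq\{a\}^*$;
- some $a^x\in D$ has $x<|D|$ and $x\notin K_{|\tau|}$.

On a text for a member of $\mathcal X$, eventually none of them holds. On a text for any other language, one of them holds from some point on. So $\mathcal C\in \mathit{BcTxt}$. □

## 7 Conclusions

We have compared Gold-style learning with all normal teachers at once. Set-driven learning, learning in the limit, and learning in the limit with oracle $K$ are the largest determinate query types within conservative inference, behaviourally correct learning, and behaviourally correct learning with finitely many errors. They correspond to recursive, r.e., and $K$-r.e. queries. So the three levels used in [17] arise from the Gold-style models themselves, without any assumption on the complexity of the teacher.

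If the teacher may choose among several answers, the middle bound rises exactly to vacillatory learning, and the top bound stays where it is. Behaviourally correct learning has no equivalent in either case. Any normal teacher that suffices for even one class outside $\mathit{FexTxt}$ also suffices for a class outside $\mathit{PrBcTxt}$.

We have not determined the analogue of the lowest bound for teachers that are not determinate. In particular, we leave open whether such a normal teacher can characterise conservative inference.
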